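# Minimax rates for many regression functions with dependent censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a right censored response and $X$ a scalar covariate, observed at $n$ consecutive times of a stationary process with strong mixing coefficients $\alpha(k)=O(k^{-\nu})$, $\nu>5/2$. We study the simultaneous estimation, in supremum norm, of the functions $\mathbb E(\phi(Y)|X=x)$ for $N\ge n$ known bounded transformations $\phi$. We assume twice differentiable dependence on $x$, bounded joint design densities and a positive probability of complete follow-up. Define $n_*$ by
$$(\log_2n_*)^2=(\log_2n)^2-(2/\nu)\log_2N,$$
and suppose that $n_*\ge n^\varepsilon$ for some $\varepsilon>0$. For the worst family of $N$ transformations, the minimax rate is $(\log n/n_*)^{2/5}$. This holds up to constants when $\log N=O(\log^2n/\log\log n)$, and up to powers of $\log n$ otherwise. A median of kernel estimators computed on blocks attains the rate. In an explicit range of $N$, the usual kernel estimator with a deterministic bandwidth misses it by a power of $n$.

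KEY WORDS: Censoring, effective sample size, kernel smoothing, maximal correlation, minimax lower bound, strong mixing.

## 1 Introduction

The effect of a covariate $X$ on a survival time $Y$ can be described by the functions
$$m_\phi(x)=\mathbb E(\phi(Y)|X=x),$$
with $\phi$ chosen by the statistician. El Ghouch and Van Keilegom (2006) estimate $m_\phi$ from censored $\alpha$-mixing data by smoothing transformed responses. Under conditions linking the bandwidths to the mixing rate, they recover the uniform rate known for independent data. Their Appendix gives the same rate simultaneously over certain one-parameter families of transformations. We ask how far this agreement with the independent case extends as the family grows, and what replaces it when it ends.

For independent data, $N$ transformations can be handled at the rate $(\log N/n)^{2/5}$. Under polynomial mixing, the kernel results of Hansen (2008) and Kristensen (2009) use union bounds over grids whose size is a power of $n$ limited by the mixing exponent. The results for polynomial mixing rates in Andrews and Pollard (1994) and Scholze and Steland (2024) likewise concern classes of polynomial complexity. Chang et al. (2024) allow much larger dimensions, but their $\alpha$-mixing coefficients decay at least at a stretched exponential rate. Lovas and Tukora (2026) obtain uniform bounds for medians of block means, provided that a typical block is already accurate over the whole class. All these results are upper bounds.

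We give matching upper and lower bounds under the smoothness and design conditions of Section 2, with $\alpha(k)=O(k^{-\nu})$ and $\nu>5/2$. Write $\lg$ for $\log_2$. Two special cases are shown below. The first row holds up to constants and the second up to powers of $\log n$.

| Size of the family | Attainable with independent data | Minimax with mixing data, worst family |
|---|---|---|
| $N=n^\kappa$, $1\le\kappa\le\sqrt{\lg n}$ | $(\kappa\log n/n)^{2/5}$ | $(2^{\kappa/\nu}\log n/n)^{2/5}$ |
| $\lg N=u\frac\nu2(\lg n)^2$, $0<u<1$ | $n^{-2/5}$ | $n^{-\frac25\sqrt{1-u}}$ |

Thus dependence makes the cost of the degree $\kappa$ exponential instead of linear. In the second row, when $u>24/49$, we also show that the usual kernel estimator is suboptimal for every deterministic bandwidth with $h\to0$ and $nh\to\infty$.

The proofs rest on two general results in the Appendix. The first shows that the number of transformations misled by a stretch of data drops by roughly a mixing coefficient each time the stretch doubles. The second constructs a process for which this is the true behaviour, even when the misleading drift is small and hidden in noise.

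Several ingredients are classical. Taking medians over blocks goes back to Nemirovsky and Yudin (1983). Cutting a large deviation in two is an idea of Hoffmann-Jørgensen (1974), and dyadic recursions are standard for $\rho$-mixing sums (Shao, 1995). We also use the Hilbert space covariance inequality of Dehling and Philipp (1982). Building a mixing vector from independent $\rho$-mixing coordinates is a known device, found for instance in Chang et al. (2024).

## 2 The model and the transformed data

Let $(X_t,Y_t,C_t)$, $t\in\mathbb Z$, be strictly stationary, with $X_t\in[0,1]$ and $Y_t,C_t\ge0$. The variables $Y_t$ and $C_t$ are independent given $X_t$. For $t=1,\dots,n$ we observe $X_t$, $Z_t=\min(Y_t,C_t)$ and $\delta_t=I(Y_t\le C_t)$. The coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by times $t\le0$ and $B$ determined by times $t\ge k$.

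Fix $\nu>5/2$ and $M\ge4$, and let $\mathcal P$ be the set of laws satisfying the following conditions.

**Assumption (M).**

- **(M1)** $\alpha(k)\le Mk^{-\nu}$ for all $k\ge1$.
- **(M2)** $X$ has a density $f\ge1/M$ with $f,|f'|,|f''|\le M$. For $k\ge M$, the pair $(X_0,X_k)$ has a density bounded by $M$.
- **(M3)** Given $X=x$, the variables $Y$ and $C$ have densities. For $(x,t)\in[0,1]^2$, these densities and their first two derivatives in $x$ are bounded by $M$. Moreover $P(Z>1|X=x)\ge1/M$.

Let $\Phi$ be a known family of at most $N$ measurable functions with values in $[0,1]$, vanishing outside $[0,1]$. With $J=[1/4,3/4]$, the loss is
$$\|\hat m-m\|=\max_{\phi\in\Phi}\sup_{x\in J}|\hat m_\phi(x)-m_\phi(x)|.$$

Write $G_x(t)=P(C\le t|x)$, $H_x(t)=P(Z\le t|x)$ and $H^0_x(t)=P(Z\le t,\delta=0|x)$. The transformed response $\delta\phi(Z)/(1-G_x(Z))$ of Koul et al. (1981) has mean $m_\phi(x)$ given $X=x$. This leads to
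$$\tilde m_\phi(x)=\sum_iw_i(x)\frac{\delta_i\phi(Z_i)}{1-\hat G_x(Z_i)}.\tag{2.1}$$
Here the $w_i(x)$ are Nadaraya-Watson weights with bandwidth $h$, and the kernel $K$ is a bounded symmetric density on $[-1,1]$. The estimator $1-\hat G_x$ of Beran (1981) is the product-limit transform of
$$\hat\Lambda_x(t)=\int_0^t\frac{d\hat H^0_x(s)}{1-\hat H_x(s-)},$$
where $\hat H_x$ and $\hat H_x^0$ are the weighted empirical versions of $H_x$ and $H^0_x$. Ratios with zero denominator are set to zero.

With local linear weights, (2.1) is estimator (4.3) of El Ghouch and Van Keilegom (2006) with their two transformation parameters set to zero. In that case they do not require $\phi$ to be monotone.

Put $L=\lg n$ and fix $0<\varepsilon<1$. Throughout, $N=N_n$ satisfies
$$L\le\lg N\le(1-\varepsilon^2)\frac\nu2L^2.\tag{2.2}$$
Define
$$\lg n_*=\sqrt{L^2-\tfrac2\nu\lg N},\qquad r_n=\Big(\frac{\log n}{n_*}\Big)^{2/5},\qquad D=\lg\frac n{n_*},\qquad\omega_n=2L^{D/L}.$$
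Then $n_*\ge n^\varepsilon$ and $2\le\omega_n\le2L$. With $\Psi(y)=\nu y(L-y/2)$ we have $\lg N=\Psi(D)$, so that
$$\frac{\lg N}{\nu L}\le D\le\frac{2\lg N}{\nu L}.$$
In particular, $\omega_n$ is bounded when $\lg N=O(L^2/\lg L)$. We shall use
$$L\lg\omega_n=L+D\lg L,\qquad\Psi'(y)\ge\nu\varepsilon L/2\quad\text{for }y\le(1-\varepsilon/2)L.\tag{2.3}$$
Unless stated otherwise, constants depend only on $\nu,M,\varepsilon$ and $K$.

## 3 Estimation of $m_\phi(x)$

We first treat one transformation at one point. Any polynomially small error probability will be enough.

**Lemma 3.1** *Compute (2.1) from $b$ consecutive observations, with $h=(\log b/b)^{1/5}$. There are constants $c_0,c_1>0$ such that, for large $b$, uniformly in $P\in\mathcal P$, $\phi$ and $x\in J$,*
$$P\big(|\tilde m_\phi(x)-m_\phi(x)|>c_1h^2\big)\le b^{-c_0}.$$

**Proof.** Let $v$ be one of the $[0,1]$-valued functions
$$1,\qquad I(Z\le t),\qquad I(Z\le t,\delta=0),\qquad\frac{\delta\phi(Z)}{M(1-G_x(Z))},$$
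with $t\in[0,1]$. Put $T(v)=(bh)^{-1}\sum_iK((x-X_i)/h)v(Z_i,\delta_i)$. By (M2) and (M3), the function $x'\mapsto f(x')\mathbb E(v|X=x')$ has a bounded second derivative. Hence
$$\mathbb ET(v)=f(x)\mathbb E(v|X=x)+O(h^2).$$

Let $U_i$ be the centred version of $K((x-X_i)/h)v(Z_i,\delta_i)/\|K\|_\infty$. Its covariance at lag $k$ is $O(h)$ for all $k$, and $O(\min(h^2,k^{-\nu}))$ for $k\ge M$. So any $k$ consecutive terms have a sum with variance at most $k\sigma^2$, where $\sigma^2=O(h)$.

For centred variables bounded by one with this variance property, Theorem 6.1 of Rio (2017) implies that, for every integer $q\ge1$ and every $z\ge q$,
$$P\Big(\Big|\sum_{i\le b}U_i\Big|\ge4z\Big)\le4\exp\Big(-\frac{z^2}{2(b\sigma^2+qz)}\Big)+\frac{8b\,\alpha(q)}z.$$
Take $q=\lceil h^{-2}\rceil$ and $z=cbh^3$, with $c$ large. Since $bh^5=\log b$, the right hand side is $O(b^{-1}+h^{2\nu-3})$.

Apply this for $t$ in a grid of $O(h^{-2})$ points with mesh at most $h^2$. Between grid points, use monotonicity in $t$ and the boundedness of the densities. Outside an event of probability $O(b^{-1}h^{-2}+h^{2\nu-5})$, all the $T(v)$ are then within $O(h^2)$ of $f(x)\mathbb E(v|X=x)$. This probability is at most $b^{-c_0}$ because $\nu>5/2$.

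Outside that event, division by $T(1)$ shows that $\hat H_x-H_x$ and $\hat H^0_x-H^0_x$ are $O(h^2)$ uniformly on $[0,1]$. We pass to $\hat G_x$ as in Dabrowska (1987). Let $\Lambda_x=\int dH^0_x/(1-H_x)$. Since $1-H_x\ge1/M$ on $[0,1]$, integration by parts gives $\hat\Lambda_x-\Lambda_x=O(h^2)$ there. In Duhamel's identity
$$\frac{\hat G_x(t)-G_x(t)}{1-G_x(t)}=\int_0^t\frac{1-\hat G_x(s-)}{1-G_x(s)}\,d(\hat\Lambda_x-\Lambda_x)(s),$$
the integrand is a product of two bounded monotone functions. Another integration by parts gives $\hat G_x-G_x=O(h^2)$ on $[0,1]$.

Replacing $\hat G_x$ by $G_x$ therefore changes (2.1) by $O(h^2)$. The resulting statistic is $MT(v)/T(1)$ for the last choice of $v$, and this equals $m_\phi(x)+O(h^2)$. □

We now define the estimator. Let $d_0$ and $c_*$ be the constants of Theorem 6.1 for $\theta=c_0\varepsilon/2$. Set
$$c_2=\frac{2(c_*+2)}{\nu\varepsilon},\qquad d=\lceil D+c_2\lg\omega_n\rceil,\qquad R=2^{d+d_0},\qquad b=\lfloor n/R\rfloor.$$
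Form $R$ consecutive blocks of $b$ observations, and compute (2.1) on each with $h=(\log b/b)^{1/5}$. At $n$ equally spaced points of $J$, including its endpoints, let $\hat m_\phi$ be a median of the $R$ block estimates. Interpolate linearly between these points.

**Theorem 3.1** *Assume (2.2). There is a constant $c$ such that, for any families $\Phi$ with $|\Phi|\le N$,*
$$\sup_{P\in\mathcal P}P\big(\|\hat m-m\|>\omega_n^cr_n\big)\to0.$$

**Proof.** For large $n$ we have $d\le(1-\varepsilon/2)L$ and
$$b\ge2^{-d_0-2}\omega_n^{-c_2}n_*\ge n^{\varepsilon/2}.\tag{3.1}$$
Let $\mathcal F$ be the set of pairs $(\phi,x)$ with $x$ in the grid, so that $\lg|\mathcal F|\le\Psi(D)+L$. Mark a block for $(\phi,x)$ when its estimate errs by more than $c_1h^2$. By Lemma 3.1 and (3.1), each mark has probability at most $n^{-\theta}$.

For large $n$ we have $d\lg L\le L+D\lg L$. Hence (2.3) gives
$$\Psi(d)-\Psi(D)\ge(c_*+2)(L+D\lg L)>L+c_*d\lg L.$$
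So Theorem 6.1 applies. With probability at least $1-1/L$, every pair has fewer than $R/2$ marked blocks, and then every median errs by at most $c_1h^2$.

Since $|m_\phi''|\le M$, interpolation adds $O(n^{-2})$. The claim follows from (3.1), because constant factors can be absorbed in a power of $\omega_n\ge2$. □

## 4 A lower bound

For $j=1,\dots,N$, let $\phi_j(y)$ be the $j$th binary digit of $y$ if $y\in[0,1)$, and zero otherwise. Call this family $\Phi_N^\circ$. We construct a process in which each digit is fair under the stationary law, but has rare episodes during which it is biased.

Fix an integer $3\le b\le n$ and a measurable function $\psi:[0,1]\to[0,\psi_0]$, where $\psi_0=(6\nu)^{-1/2}$. Take the following independent ingredients:

- i.i.d. variables $X_t$ and $V_t$, uniform on $[0,1]$;
- i.i.d. variables $C_t$, uniform on $[1,2]$, and fair bits $B_t$;
- $2N$ copies $\eta_j^+,\eta_j^-$ of the stationary $\{0,1\}$-valued process of Theorem 6.2.

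Given these, draw independent signs $S^\pm_{j,t}$ with means $\eta^\pm_{j,t}\psi(X_t)$. According to an independent fair coin for each $(j,t)$, put $\zeta_{j,t}=(1+S^+_{j,t})/2$ or $\zeta_{j,t}=(1-S^-_{j,t})/2$. Finally let
$$Y_t=B_t+\sum_{j=1}^N2^{-j}\zeta_{j,t}+2^{-N}V_t.$$
Given all the $X$'s and $\eta$'s, the $Y_t$ are independent, and
$$\mathbb E(\phi_j(Y_t)|X,\eta)=\tfrac14+\tfrac18(\eta^+_{j,t}-\eta^-_{j,t})\psi(X_t).\tag{4.1}$$

Call this law $P_0$. Define $P_j$ in the same way, but with $\eta_j^+\equiv1$ and $\eta_j^-\equiv0$. The *independent versions* of these laws are obtained by replacing every random $\eta$ by zero.

**Lemma 4.1** *Suppose that $b\int\psi^2\le\frac12\log n$ and that $n$ is large. Then $P_0\in\mathcal P$, and under $P_0$ all the $m_{\phi_j}$ equal $1/4$. If also $|\psi'|,|\psi''|\le4$, then $P_j\in\mathcal P$, and $m_{\phi_j}=1/4+\psi/8$ under $P_j$. For the independent versions, the condition on $\int\psi^2$ is not needed.*

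**Proof.** Given the covariates, the digits of $Y_t$ are independent. Under $P_0$ they are fair, since $\eta_j^+$ and $\eta_j^-$ have the same law. Thus $Y_t$ is uniform on $[0,2]$ given $X_t$. Under $P_j$ its conditional density is $\frac12(1\pm\psi(x)/2)$, with the sign determined by the $j$th digit. This gives (M2), (M3) and the regression functions.

It remains to check (M1). For $k\ge n$, past and future are independent, so let $k<n$. By Chernoff's bound, a sum of $b$ consecutive values of $\psi^2(X_t)$ exceeds $\log n$ with probability at most $\exp(-\log n/(6\psi_0^2))=n^{-\nu}$. Hence condition (6.6) holds for $\psi_t=\psi(X_t)$ with probability at least $1-2n^{-\nu}$.

Given the sequence $X$, the $2N$ sign processes and the auxiliary i.i.d. variables are mutually independent. For independent pairs of $\sigma$-fields, the maximal correlation between the two joins is the largest of the individual maximal correlations (Csáki and Fischer, 1963; Bradley, 2005, Theorem 5.1). By Theorem 6.2, the conditional maximal correlation at lag $k$ is therefore at most $k^{-\nu}$ whenever (6.6) holds.

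Let $A$ be an event of the past and $B$ an event of the future. Then $P(A|X)$ depends only on $(X_t)_{t\le0}$, and $P(B|X)$ only on $(X_t)_{t\ge k}$. These two variables are independent, so
$$|\mathrm{Cov}(I_A,I_B)|=|\mathbb E\,\mathrm{Cov}(I_A,I_B|X)|\le k^{-\nu}+2n^{-\nu}\le3k^{-\nu}.\qquad\square$$

**Theorem 4.1** *Assume (2.2) and let $\Phi=\Phi_N^\circ$. There is a constant $c$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat m}\ \sup_{P\in\mathcal P}P\big(\|\hat m-m\|\ge\omega_n^{-c}r_n\big)\ge\frac12,$$
*where the infimum is over all estimators. This remains true if the $Y_t$ are fully observed and the loss is evaluated only at $x=1/2$.*

**Proof.** Put $c_3=2(2\nu+6)/(\nu\varepsilon)$ and
$$b=\min\{n,\lceil n_*\omega_n^{c_3}\rceil\},\qquad h=\Big(\frac{\log n}b\Big)^{1/5},\qquad\psi(x)=\frac{h^2}2\Big(1-\frac{(x-1/2)^2}{h^2}\Big)_+^3.$$
The conditions of Lemma 4.1 hold for large $n$. If $b=n$, we use the independent versions.

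Reveal the covariates, the signs and the auxiliary variables at times $1,\dots,n$, but not the $\eta$'s. These determine all the $(X_t,Y_t,C_t)$, $1\le t\le n$. Let $\mathcal L_j$ be the likelihood ratio of $P_j$ to $P_0$ for the revealed data. Under $P_0$ and given $X$, the $\mathcal L_j$ are independent with mean one. Hence the mixture $\bar P=N^{-1}\sum_{j=1}^NP_j$ satisfies
$$\chi^2(\bar P,P_0)\le N^{-1}\mathbb E_0\mathcal L_1^2.\tag{4.2}$$

If $b=n$, then $\mathbb E_0\mathcal L_1^2=(1+\int\psi^2)^n\le\sqrt n$. Since $N\ge n$, (4.2) tends to zero.

Now suppose $b<n$. Let $p$ be the $P_0$-probability that $\eta_1^+=1$ and $\eta_1^-=0$ throughout $[1,n]$. Conditionally on this event the revealed data have law $P_1$. Therefore $\mathcal L_1\le1/p$, and so $\mathbb E_0\mathcal L_1^2\le1/p$.

We have $\lg(n/b)\le D-c_3\lg\omega_n$. By Theorem 6.2(i) and (2.3),
$$\begin{aligned}\lg(1/p)&\le\Psi(D-c_3\lg\omega_n)+3D\lg L+(2\nu+4)L+2\\&\le\lg N-2L+2.\end{aligned}$$
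Again (4.2) tends to zero.

Given an estimator, reject $P_0$ when $\max_j|\hat m_{\phi_j}(1/2)-1/4|\ge h^2/32$. Under $P_j$ we have $m_{\phi_j}(1/2)=1/4+h^2/16$, so any wrong decision entails a loss of at least $h^2/32$. By (4.2), the error probabilities under $P_0$ and $\bar P$ add up to at least $1-o(1)$. Finally, $h^2\ge(2\omega_n^{c_3})^{-2/5}r_n$. □

**Corollary 4.1** *In the range (2.2), the minimax rate in probability over $\mathcal P$, for the worst family of $N$ transformations, has the following properties.*

*(i) If $\lg N=O(L^2/\lg L)$, it has exact order $r_n$.*

*(ii) If $N=n^\kappa$ with $1\le\kappa\le\sqrt L$, it has exact order $(2^{\kappa/\nu}\log n/n)^{2/5}$, with constants that do not depend on $\kappa$.*

*(iii) If $N=\lceil2^{u\nu L^2/2}\rceil$ with $0<u<1$ fixed, it is $n^{-\frac25\sqrt{1-u}}$ up to powers of $\log n$.*

*(iv) It is $O((\log N/n)^{2/5})$ if and only if $\log N=O(\log n)$.*

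**Proof.** Parts (i) and (iii) follow from Theorems 3.1 and 4.1 and the bounds on $\omega_n$. For (ii), note that $D=\kappa/\nu+O(\kappa^2/L)$.

For (iv), put $\kappa=\lg N/L$, so that $\kappa/\nu\le D\le2\kappa/\nu$. The ratio of $\omega_n^{\pm c}r_n$ to $(\log N/n)^{2/5}$ is
$$2^{\pm c}\,\kappa^{-2/5}\,2^{D(2/5\pm c\lg L/L)}.$$
For either sign, this is bounded exactly when $\kappa$ is bounded. □

**Remark 4.1** The least favourable process depends on $n$, as is usual for minimax bounds. The lower bound concerns the worst family of a given size, and structured families can be easier. For example, under (M3) the bounded monotone transformations reduce to $n$ interval indicators, with error $O(1/n)$.

## 5 Smoothing without blocks

The episodes used in Theorem 4.1 are weak and cover the whole sample. A kernel average is also vulnerable to strong episodes that cover only a small fraction of it. For $24/49<u<1$, let
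$$a(u)=\tfrac23\big(2-\sqrt{1+3u}\big).$$
This is the root in $(0,2/7)$ of $(1-a)^2-a^2/4=u$. At this root, $\frac4{25}(1-u)=(8a-3a^2)/25>a^2$. Hence $a(u)$ is strictly smaller than the minimax exponent $\frac25\sqrt{1-u}$.

**Theorem 5.1** *Let $24/49<u<1$, $N=\lceil2^{u\nu L^2/2}\rceil$ and $\Phi=\Phi^\circ_N$. Compute (2.1) from the whole sample, with Nadaraya-Watson or local linear weights and a common deterministic bandwidth such that $h\to0$ and $nh\to\infty$. The bandwidth in $\hat G_x$ is arbitrary. Then, for every $a>a(u)$,*
$$\sup_{P\in\mathcal P}P\big(\|\tilde m-m\|>n^{-a}\big)\to1.$$

**Proof.** Choose $a(u)<a_1<a_2<\min(a,2/7)$, and work at $x=1/2$ with the laws of Section 4. There is no censoring before time 1, so $\tilde m_\phi(x)=\sum_iw_i\phi(Y_i)$.

The design is i.i.d. uniform and $K$ is symmetric. Hence both kinds of weights sum to one and satisfy
$$w_i=(1+o_p(1))\frac{K((x-X_i)/h)}{nh},$$
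uniformly in $i$. For an index $j$ determined by the $\eta$'s, (4.1) and a conditional variance bound give
$$\tilde m_{\phi_j}(x)-\tfrac14=\tfrac18\sum_iw_i(\eta^+_{j,i}-\eta^-_{j,i})\psi(X_i)+O_p((nh)^{-1/2}).\tag{5.1}$$
By passing to subsequences, it suffices to treat three cases. In each of them the true value at $x$ is $1/4$.

*Case 1: $nh\le n^{2a_2}$.* Take $\psi=0$. By the central limit theorem, $\sqrt{nh}\,(\tilde m_{\phi_1}(x)-1/4)$ has a nondegenerate normal limit. The claim follows because $(nh)^{-1/2}\ge n^{-a_2}$ and $a_2<a$.

*Case 2: $nh>n^{2a_2}$ and $h\ge n^{-a_1/2}$.* Take the independent version of $P_1$, with $\psi(x')=\psi_0(x'-1/2)^2$. The sum in (5.1) has exact order $h^2\ge n^{-a_1}$, while the remainder is $O_p(n^{-a_2})$.

*Case 3: $nh>n^{2a_2}$ and $h<n^{-a_1/2}$.* Take $P_0$ with
$$\psi(x')=\psi_0I(|x'-1/2|\le n^{-a_1/2}),\qquad b=\lceil n^{a_1/2}\rceil.$$
Lemma 4.1 applies, since $P_0$ requires no smoothness of $\psi$. Let $\ell=\lceil n^{1-a_1}\rceil$. By Theorem 6.2(i), a given $\eta_j^+$ equals one throughout $[1,\ell]$ with probability at least
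$$2^{-\frac\nu2L^2\{(1-a_1)^2-a_1^2/4+o(1)\}}.$$
Because $(1-a_1)^2-a_1^2/4<u$, such an index $j\le N$ exists with probability tending to one. Take the first one. With probability tending to one, its process $\eta_j^-$ vanishes on $[1,n]$.

Since $\ell h\to\infty$, the sum in (5.1) is then at least
$$\psi_0\sum_{i\le\ell}w_i=\psi_0n^{-a_1}(1+o_p(1)).$$
The remainder is again $O_p(n^{-a_2})$. □

**Remark 5.1** We do not determine whether the estimator without blocks attains the minimax exponent when $u\le24/49$.

## 6 Appendix

The two theorems below involve neither censoring nor smoothing, and they hold for every $\nu>0$. We keep the notation $L=\lg n$ and $\Psi(y)=\nu y(L-y/2)$.

For finite sets, put $\cos(\mathcal A,\mathcal B)=|\mathcal A\cap\mathcal B|/\sqrt{|\mathcal A||\mathcal B|}$, with value zero if either set is empty.

**Lemma 6.1** *Let $\mathcal A,\mathcal B$ be random subsets of a finite set, measurable with respect to $\sigma$-fields whose strong mixing coefficient is $\alpha$. If $P(j\in\mathcal A)\le\pi$ and $P(j\in\mathcal B)\le\pi$ for all $j$, then*
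$$\mathbb E\cos(\mathcal A,\mathcal B)\le\pi+8\alpha.$$

**Proof.** Let $U$ and $V$ be the indicator vectors of the two sets, normalised to unit Euclidean length when nonzero. Then $\cos(\mathcal A,\mathcal B)=\langle U,V\rangle$. By the Cauchy-Schwarz inequality,
$$\|\mathbb EU\|^2\le\sum_jP(j\in\mathcal A)\,\mathbb EU_j^2\le\pi,$$
and the same holds for $V$.

The finite matrix $P(U=u,V=v)-P(U=u)P(V=v)$ defines a bilinear form bounded by $4\alpha$ on vectors of signs. Grothendieck's inequality states that replacing products of signs by inner products of vectors in a unit ball multiplies such a bound by at most a constant $K_G<2$ (Krivine, 1979). Hence
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le8\alpha,$$
which is the inequality of Dehling and Philipp (1982), up to the constant. □

**Theorem 6.1** *Let a process satisfy $\alpha(k)\le Mk^{-\nu}$, and let $\theta>0$. There are an integer $d_0$ and constants $c_*,n_0$, depending only on $\nu,M,\theta$, with the following property.*

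*Let $n\ge n_0$, let $d\ge1$ be an integer with $R=2^{d+d_0}\le n$, and form $R$ consecutive blocks of length $b=\lfloor n/R\rfloor$. For each $j$ in a finite set $\mathcal F$, suppose that each block is "marked for $j$" on an event determined by that block, of probability at most $n^{-\theta}$. If*
$$\lg|\mathcal F|<\Psi(d)-c_*d\lg L,$$
*then, with probability at least $1-1/L$, every $j\in\mathcal F$ has fewer than $R/2$ marked blocks.*

**Proof.** Let $s\ge1$ be a power of two with $\theta s\ge\nu$, and put $2^{d_0}=32s$. Let $\lambda=\lceil L\rceil$ and $R_i=R2^{-i}$. Note that $d\le\lambda$ and $R_ib\ge n2^{-i-1}$. Lengths are measured in blocks. In this proof, $c$ denotes constants depending only on $\nu,M,\theta$.

*Step 1: splitting an interval.* Let $g_i$ be the largest power of two not exceeding $\max(1,R_i/(32\lambda))$. Partition $\{1,\dots,R\}$ into consecutive *$i$-cells* of length $g_i$. These partitions are nested, and $g_i>R_i/(64\lambda)$.

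Set $y_0=R/2$ and $y_{i+1}=y_i/2-g_i$. For $i\le d$,
$$2^iy_i=\frac R2-\sum_{k<i}2^{k+1}g_k\ge\frac R2-2^{d+1}-\frac R{16}\ge\frac R4.\tag{6.1}$$
For an interval $I$, let $\mathcal A_i(I)$ be the set of $j$ with at least $y_i$ marks in $I$.

Let $i<d$ and suppose that $I$ is a union of $i$-cells. Deleting one of these cells, $\Gamma$, leaves a left part $I_\Gamma^-$ and a right part $I_\Gamma^+$. If $j\in\mathcal A_i(I)$, take the cell in which its running count first reaches $y_i/2$. Each remaining part then has at least $y_{i+1}$ marks for $j$. Summing over the possible cells gives
$$|\mathcal A_i(I)|\le W_i(I)\max_\Gamma\sqrt{|\mathcal A_{i+1}(I_\Gamma^-)|\,|\mathcal A_{i+1}(I_\Gamma^+)|},\tag{6.2}$$
where
$$W_i(I)=\sum_\Gamma\cos\big(\mathcal A_{i+1}(I^-_\Gamma),\mathcal A_{i+1}(I^+_\Gamma)\big)\le n.$$

*Step 2: one index.* Call an interval *short at level $i$* if its length is at most $\lambda R_i$. Cut a short interval $I$ into at most $32s\lambda$ pieces of length $w=R_i/(32s)$, the last possibly shorter. Call a piece *heavy* if it has at least $w/(16\lambda)$ marks for $j$. By Markov's inequality, this has probability at most $16\lambda n^{-\theta}$.

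The pieces that are not heavy carry at most $R_i/16$ marks in total. If $j\in\mathcal A_{i+1}(I)$, then $I$ has at least $R_i/8$ marks by (6.1). So the heavy pieces carry at least $R_i/16=2sw$ marks. There are then at least $2s$ heavy pieces, and among them $s$ that are pairwise nonadjacent. A union bound and the definition of $\alpha$ give
$$P(j\in\mathcal A_{i+1}(I))\le(32s\lambda)^s\big[(16\lambda n^{-\theta})^s+s\alpha(wb)\big]\le\lambda^c(n2^{-i})^{-\nu}.\tag{6.3}$$

*Step 3: all short intervals.* Consider the pairs $(I,\Gamma)$ in which $I$ is a short interval made of $i$-cells and $\Gamma$ is one of its cells. Their number is at most
$$(R/g_i)(\lambda R_i/g_i)^2\le64^3\lambda^52^i.$$
The two parts of $I$ are short, and they are separated by $g_ib\ge n2^{-i}/(128\lambda)$ observations. Lemma 6.1 and (6.3) yield
$$\mathbb E\sum_{I\text{ short}}W_i(I)\le2^i\lambda^c(n2^{-i})^{-\nu}.$$
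By Markov's inequality, with probability at least $1-d/\lambda^2\ge1-1/L$,
$$\sum_{I\text{ short}}W_i(I)\le2^i\tau_i\quad\text{for all }i<d,\qquad\text{where }\tau_i=\lambda^{c+2}(n2^{-i})^{-\nu}.\tag{6.4}$$

*Step 4: averaging over a tree.* Suppose that (6.4) holds and that $\mathcal A_0(\{1,\dots,R\})$ is not empty. Starting from $\{1,\dots,R\}$, repeatedly split each interval at a maximising cell in (6.2). At depth $i$ we obtain $2^i$ disjoint intervals $I$, each a union of $i$-cells with $\mathcal A_i(I)\ne\emptyset$. Let $z_i$ be the average of $\lg|\mathcal A_i(I)|$ over these intervals.

By (6.2), $z_i-z_{i+1}$ is at most the average of $\lg W_i(I)$. By disjointness, the proportion $\beta$ of intervals that are not short is at most $1/\lambda$. For those we use $W_i\le n$. For the short ones we use Jensen's inequality and (6.4). Since $\tau_i\ge n^{-\nu}$,
$$z_i-z_{i+1}\le\beta L+(1-\beta)\lg\frac{\tau_i}{1-\beta}\le\lg\tau_i+\nu+2.$$
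Now sum over $i<d$, using $z_d\le\lg|\mathcal F|$ and $\nu\sum_{i<d}(L-i)\ge\Psi(d)$. For a suitable $c_*$ we get
$$0\le z_0\le\lg|\mathcal F|-\Psi(d)+c_*d\lg L.$$
This contradicts the hypothesis. □

We turn to the process used in the lower bounds. For an integer $3\le b\le n$, put $\gamma=n^{-2\nu-4}$ and
$$\Theta(a)=\frac\nu2(\lg^2a-\lg^2b)+3(\lg L)\lg(a/b),\qquad a\ge b.$$
This function is increasing and concave. Define
$$Q(a)=\begin{cases}\gamma,&1\le a\le b,\\ \gamma\,2^{-\Theta(a)},&b\le a\le n,\\0,&a>n,\end{cases}\qquad q(\ell)=Q(\ell)-Q(\ell+1).\tag{6.5}$$
Each interval of $\ell$ consecutive integers is declared *active* with probability $1-e^{-q(\ell)}$, independently of all other intervals. Let $\eta_t=1$ if $t$ lies in an active interval, and $\eta_t=0$ otherwise. This process is stationary.

**Theorem 6.2** *The following hold for all $n$ larger than a constant depending only on $\nu$.*

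*(i) For $b\le\ell\le n$, we have $P(\eta=1\text{ on }[1,\ell])\ge Q(\ell)/2$. Also, $P(\eta=0\text{ on }[1,n])\ge1-2n\gamma$.*

*(ii) Let $\psi_t\in[0,1]$ be constants. Given $\eta$, let $S_t$ be independent signs with means $\eta_t\psi_t$. If $k\ge n$, then $(S_t)_{t\le0}$ and $(S_t)_{t\ge k}$ are independent. If $1\le k<n$ and*
$$\sum_{t=1-b}^0\psi_t^2\le\log n,\qquad\sum_{t=k}^{k+b-1}\psi_t^2\le\log n,\tag{6.6}$$
*then their maximal correlation is at most $k^{-\nu}$.*

**Proof.** The probability that some active interval starts at a given site and has length at least $\ell$ is $1-e^{-Q(\ell)}$. Active intervals have length at most $n$. These two facts give (i) and the assertion for $k\ge n$.

Let $k<n$. Let $A$ be the largest number of sites $t\le0$ in an active interval containing $0$. Let $A'$ be the largest number of sites $t\ge k$ in an active interval containing $k$. Each is zero if there is no such interval.

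The past of $\eta$ is determined by $A$ and the active intervals inside $(-\infty,-1]$. Its future is determined by $A'$ and the active intervals inside $[k+1,\infty)$. These two collections of intervals and the pair $(A,A')$ are mutually independent.

Let $U$ and $V$ be functions of the past and future signs respectively, with $\mathbb EU^2=\mathbb EV^2=1$. Put $U_a=\mathbb E(U|A=a)$ and $V_a=\mathbb E(V|A'=a)$. By the independence just noted,
$$\mathrm{Cov}(U,V)=\mathrm{Cov}(U_A-U_0,\,V_{A'}-V_0).$$
Write $u_a=|U_a-U_0|$ and $v_a=|V_a-V_0|$ for $1\le a\le n$.

*Step 1: two bounds on $u_a$.* Since $\sum_aQ(a)\le n\gamma$, we have $P(A=0)\ge1/2$ and $Q(a)/2\le P(A=a)\le Q(a)$. Thus $U_0^2\le2$ and $\sum_{a\ge1}Q(a)U_a^2\le2$. It follows that
$$\sum_aQ(a)u_a^2\le5,\qquad\sum_aQ(a)u_a\le\sqrt{5n\gamma}.\tag{6.7}$$

The second bound says that the noise hides the start of an episode. Fix the active intervals inside $(-\infty,-1]$. The likelihood ratio of the past signs under $A=a$, relative to $A=0$, is $\prod(1+\psi_tS_t)$. The product runs over the sites of $(-a,0]$ not already covered. For $a\le b$, its second moment is $\prod(1+\psi_t^2)\le n$, by (6.6). The Cauchy-Schwarz inequality gives $U_a^2\le n\,\mathbb E(U^2|A=0)\le2n$. Hence
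$$u_a\le3\sqrt n\qquad(a\le b).\tag{6.8}$$
The bounds (6.7) and (6.8) also hold for $v_a$.

*Step 2: the joint law.* Let $a,a'\ge1$. The event $\{A=a,A'=a'\}$ can occur in two ways. Either the interval $[1-a,k+a'-1]$ is active, or two distinct active intervals supply the two endpoints. Its probability is therefore at most $q(a+a'+k-1)+Q(a)Q(a')$. Using (6.7), both here and for the product of the means,
$$|\mathrm{Cov}(U,V)|\le10n\gamma+\sum_{a,a'\ge1}q(a+a'+k-1)u_av_{a'}.\tag{6.9}$$
Since $\sum_aq(a+a'+k-1)\le Q(a')$, the terms with $a\le b$ contribute at most $3\sqrt n\sqrt{5n\gamma}\le7n^{-\nu-1}$. The same holds for the terms with $a'\le b$.

*Step 3: the terms with $a,a'>b$.* Put $\ell=a+a'+k-1$. Only values $\max(k,2b)<\ell\le n$ contribute. As $\Theta$ is concave and increasing,
$$\sqrt{Q(a)Q(a')}\ge Q(\ell/2).$$
For fixed $\ell$, the Cauchy-Schwarz inequality and (6.7) therefore bound the sum of $u_av_{a'}$ by $5/Q(\ell/2)$.

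From (6.5) and the inequality $1-2^{-y}\le y$ for $y\ge0$,
$$\frac{Q(\ell)}{Q(\ell/2)}=2^{\nu/2}L^{-3}\ell^{-\nu},\qquad\sum_{\ell=b}^n\frac{q(\ell)}{Q(\ell)}\le1+\Theta(n)=O(L^2).$$
So these terms contribute $O(k^{-\nu}/L)$.

Altogether, (6.9) is $O(n^{-\nu-1}+k^{-\nu}/L)$, with constants depending only on $\nu$. Since $k<n$, this is at most $k^{-\nu}$ for large $n$. □
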